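# Exponential Lower Bounds for the LPCC Approach to Random Box-Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonconvex quadratic program (QP) can be solved by treating its optimality conditions as a linear program with complementarity constraints (LPCC). We prove that the standard ways of resolving this LPCC need exponentially many subproblems on typical box-constrained instances. Let the off-diagonal entries of the Hessian be independent up to symmetry, with a fixed bounded, symmetric, nonzero law, and let the other data be bounded. With probability tending to one, any certificate built from complementarity decisions and bounds on single variables needs $2^{\Omega(n)}$ subproblems, even for a sufficiently small fixed relative tolerance. The bound covers branch-and-bound and logical Benders decomposition, with arbitrary sparsification and all second-order cuts. Each subproblem may be bounded by a semidefinite relaxation containing every quadratic inequality that follows from optimality over $k$ variables, for any fixed $k$. For Gaussian Hessians on a centered box with no linear term, we also show that the Lasserre relaxation of the optimality conditions of degree $n^{\delta}$, for some $\delta>0$, leaves a gap of at least 20%. Branch-and-bound trees using this relaxation need $2^{\lfloor n^\delta\rfloor}$ leaves.

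## 1 Introduction

Branching on the Karush-Kuhn-Tucker (KKT) conditions gives finite algorithms for nonconvex quadratic programming [5, 20]. Hu, Mitchell and Pang [13] add three devices to this approach: a satisfiability problem in place of the search tree, sparsification of the resulting cuts, and cuts derived from second-order conditions. On random box-constrained problems, they usually find the optimum early and spend most of their time verifying it. They ask for better sparsification, deeper cuts and sharper relaxations.

There are reasons to hope that such improvements would make typical problems easy. A semidefinite relaxation with product and triangle inequalities is exact on almost all of the small benchmark instances [1]. For several random models on the simplex, the doubly nonnegative relaxation is exact with high probability [6].

We show that on the box these improvements cannot remove the exponential growth, within a class of methods defined in Section 2. Our random model includes uniform integer data in $[-50,50]$ at any fixed density, the kind of test problem used in [13, 20]. The satisfiability problem may be solved for free and the cuts may be chosen in the best possible way. The relaxations may combine a semidefinite constraint with all quadratic consequences of optimality over any fixed number of variables. Still, $2^{\delta n}$ subproblems are needed. Since $3^n$ always suffice, the size of the smallest certificate is $2^{\Theta(n)}$.

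Lower bounds for random instances have a long history in proof complexity [7]. Worst-case bounds for branching are given in [8], and gaps for strengthened semidefinite relaxations of box QPs in [22]. The closest average-case results concern the Sherrington-Kirkpatrick model, in which a Gaussian quadratic form is maximized over $\{\pm1\}^n$. There the basic semidefinite relaxation [15] and the Lasserre relaxation of degree $n^\delta$ [11] are asymptotically no better than the eigenvalue bound; see also [2]. Burer and Chen [4] showed that certain semidefinite relaxations of the optimality conditions of a box QP are equivalent to the basic one.

These results do not bound the size of an LPCC certificate. The optimality conditions discard feasible points, and fixing a variable also fixes the sign of a derivative that involves all the variables. Moreover, the box $[0,1]^n$ gives rise to a linear term as strong as the quadratic one, so even the existence of a gap requires proof.

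Section 2 defines the certificates and Section 3 states the main theorem. Sections 4 to 6 prove it. Section 7 treats relaxations of high degree in the Gaussian case, using the theorem of [11]. Section 8 contains concluding remarks.

## 2 Preliminary Discussion

Consider the QP

$$\text{minimize}\quad q(x)\equiv\tfrac12x^TQx+c^Tx\qquad\text{subject to}\quad 0\le x\le \mathbf 1, \tag{1}$$

with optimal value $\mathrm{QP}_{\min}$. Write $g=c+Qx$. Its LPCC formulation is

$$\text{minimize}\quad\tfrac12(c^Tx-\mathbf 1^Ty)\qquad\text{subject to}\quad 0\le g+y\perp x\ge0,\quad 0\le \mathbf 1-x\perp y\ge0. \tag{2}$$

The constraints say that $y_i=\max(0,-g_i)$ and that $(x_i,g_i)$ belongs to

$$\mathcal K\equiv K^-\cup([0,1]\times\{0\})\cup K^+,\qquad K^-\equiv\{0\}\times(0,\infty),\quad K^+\equiv\{1\}\times(-\infty,0).$$

A *node* is a tuple $N=(N_1,\dots,N_n)$ of subsets of $\mathcal K$ such that each of the rays $K^\pm$ is either contained in $N_i$ or disjoint from it. Any combination of complementarity decisions and interval restrictions on single variables $x_i$ defines a node. We say that $N$ *fixes* $i$ if $N_i$ misses one of the rays. It *covers* $\sigma\in\{\pm1\}^n$ if $K^{\sigma_i}\subseteq N_i$ for all $i$.

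For an index set $J$, call $(x_J,g_J)$ *block optimal* if

$$g_J^T(u-x_J)+\tfrac12(u-x_J)^TQ_{JJ}(u-x_J)\ge0\qquad\text{for all }u\in[0,1]^J. \tag{3}$$

Every global minimizer satisfies (3) for every $J$.

We now define the relaxation. Its variables are a unit vector $\mathbf e$ and vectors $\mathbf x_i,\mathbf y_i$ in a Euclidean space of any dimension. Put $\mathbf g_i=c_i\mathbf e+\sum_jQ_{ij}\mathbf x_j$. For every $J$ with $|J|\le k$, we require random variables $(\tilde x_J,\tilde g_J,\tilde y_J)$ such that:

- almost surely, $(\tilde x_J,\tilde g_J)$ is block optimal, $(\tilde x_i,\tilde g_i)\in N_i$ and $\tilde y_i=\max(0,-\tilde g_i)$ for $i\in J$;
- the second moment matrix of $(1,\tilde x_J,\tilde g_J,\tilde y_J)$ is the Gram matrix of $(\mathbf e,\mathbf x_J,\mathbf g_J,\mathbf y_J)$.

Let $R_k(N)$ be the infimum, under these constraints, of

$$\tfrac12\sum_{i,j}Q_{ij}\langle\mathbf x_i,\mathbf x_j\rangle+\sum_ic_i\langle\mathbf x_i,\mathbf e\rangle. \tag{4}$$

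For $k\ge2$, this relaxation implies the semidefinite lifting of (2), all pairwise products of its constraints, and the sparsification LP (32) of [13]. For $k\ge3$ it also implies the triangle inequalities.

A *$k$-certificate of the bound $v$* is a family of nodes that together cover $\{\pm1\}^n$, each satisfying $R_k(N)\ge v$.

### 2.1 Which algorithms produce certificates

Suppose that an algorithm uses bounds no stronger than $R_k$. If it is a branch-and-bound method whose subproblems are nodes, the leaves of its tree form a certificate.

The same holds for the logical Benders method of [13]. A point cut, ray cut or sparsified cut is justified by a linear program showing that one node is infeasible or has a sufficiently large bound. Any further step is a logical deduction from cuts already obtained. The second-order cuts of [13] require some bound to be active within a set of variables, so they exclude no $\sigma\in\{\pm1\}^n$. Neither do the cuts forbidding both bounds of one variable to be active. Hence, when the satisfiability problem becomes infeasible, the nodes certified by linear programs cover $\{\pm1\}^n$.

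## 3 The Lower Bound

Throughout Sections 3 to 6 we assume the following.

**(A)** The entries $Q_{ij}=Q_{ji}$, $i<j$, are independent, with a common law that is symmetric about zero, has variance one, and does not depend on $n$. All entries of $Q$ and $c$ are at most a constant $B\ge1$ in absolute value.

Unit variance is only a normalization. The diagonal of $Q$ and the vector $c$ need not be random. We write "w.h.p." for "with probability tending to one as $n\to\infty$".

**Theorem 1.** Under (A), there are $\delta,\gamma>0$, depending only on the law and on $B$, such that for every fixed $k$ the following holds w.h.p. There are a set $E_0$ with $|E_0|\le n/2$ and signs $\sigma^0\in\{\pm1\}^{E_0}$ such that

$$R_k(N)<\mathrm{QP}_{\min}-\gamma n^{3/2}$$

for every node $N$ that covers some extension of $\sigma^0$ and fixes at most $\delta n$ indices outside $E_0$. This remains true if all the $\tilde x_i$ in the relaxation are required to be binary.

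**Corollary 2.** Under (A), for every fixed $k$, w.h.p. every $k$-certificate of the bound $\mathrm{QP}_{\min}-\gamma n^{3/2}$ has at least $2^{\delta n}$ nodes.

**Proof.** A node of the certificate that covers an extension of $\sigma^0$ fixes more than $\delta n$ indices outside $E_0$. It therefore covers at most a fraction $2^{-\delta n}$ of these extensions. □

Since $|\mathrm{QP}_{\min}|=O(n^{3/2})$ w.h.p., the corollary applies to a fixed relative tolerance. The last sentence of the theorem shows that adding second-order cuts to the relaxation does not help either.

For the proof, put

$$W\equiv-\frac{Q-\operatorname{diag}Q}{\sqrt n},\qquad \Phi(s)\equiv(s+\mathbf 1)^TW(s+\mathbf 1),\qquad\Phi^*\equiv\max_{s\in[-1,1]^n}\Phi(s).$$

The substitution $s=2x-\mathbf 1$ gives

$$\mathrm{QP}_{\min}=-\tfrac{\sqrt n}{8}\Phi^*+O(n). \tag{5}$$

As $W$ has zero diagonal, $\Phi^*$ is attained at a vertex.

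## 4 Properties of the Random Data

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $A$, the matrix $A_+$ is obtained by replacing the negative eigenvalues of $A$ by zero.

Two standard estimates hold except with exponentially small probability. The first is $\|W\|\le3$ [10, 18]. The second is that, for some constant $0<\delta_0\le1/(8B^2)$,

$$\|W_{II}\|\le\tfrac14\quad\text{and}\quad\|(W^2-\mathrm{Id})_{II}\|\le\tfrac14\qquad\text{whenever }|I|\le3\delta_0n. \tag{6}$$

For fixed $I$, apply the singular value bounds for subgaussian matrices [21, Chapter 4] to $W_{II}$ and $W_{I^cI}$. For small $\delta_0$, the failure probability is at most $e^{-cn}$ with $c$ depending only on $B$. A union bound over $I$ then gives (6).

The first lemma prescribes a few entries of both $u$ and $Wu$ while keeping all the others small. Its proof adapts the truncation method of Lyubarskii and Vershynin [14].

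**Lemma 3.** Suppose that $\|W\|\le3$ and (6) hold, and that $n$ is large. There is a constant $C_1$, depending only on $\delta_0$, with the following property. For every $I$ with $|I|\le\delta_0n$ and all $\alpha,\beta\in\mathbb R^I$, some $u\in\mathbb R^n$ satisfies $u_I=\alpha$, $(Wu)_I=\beta$, and

$$|u_i|,\ |(Wu)_i|\le C_1\|(\alpha,\beta)\|/\sqrt n\qquad(i\notin I).$$

**Proof.** View $\mathbb R^{2n}$ as $n$ pairs and set

$$K=\begin{pmatrix}0&W\\W&W^2-\mathrm{Id}\end{pmatrix}.$$

Then $\|K\|\le11$, and the restriction of $K$ to any $3\delta_0n$ pairs has norm at most $1/2$.

Let $\rho^0$ equal $(\alpha,\beta)$ on $I$ and zero elsewhere. Obtain $\rho^{t+1}$ from $-K\rho^t$ by keeping the pairs in $I$ and the $\lfloor\delta_0n\rfloor$ pairs of largest norm, and setting the rest to zero. Then $\|\rho^{t+1}\|\le\|\rho^t\|/2$. With $(y',y'')=\sum_t\rho^t$ and $u=y'+Wy''$, we have

$$(u,Wu)=(\mathrm{Id}+K)\sum_t\rho^t=\rho^0+\sum_t(K\rho^t+\rho^{t+1}).$$

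The $t$-th term of the last sum vanishes on $I$, and each of its pairs has norm at most $11\|\rho^t\|/\sqrt{\lfloor\delta_0n\rfloor}$. Summing over $t$ proves the claim. □

Later we choose diagonal matrices that depend on $W$. We therefore need estimates that hold for all diagonal matrices at once.

**Lemma 4.** Fix $\varepsilon,L>0$. W.h.p., the following statements hold for all diagonal matrices $\Delta,D,R,S$ with entries in $[0,L]$, $[0,6n]$, $[0,1]$, $[0,1]$, respectively. Put $X=(W-D)_+$ and $d_i=D_{ii}$.

(a) With $A=\Delta^{1/2}W\Delta^{1/2}$ and $m_j=n^{-1}\operatorname{tr}\Delta^j$,
$$\left|n^{-1}\operatorname{tr}(A^5+A^4-A^3-A^2)-m_1^2(2m_2-1)\right|\le\varepsilon.$$

(b) With $\Gamma=RXR+S$, there is a set $T$ of at most $\varepsilon n$ indices such that the $(i,j)$ entries of $\Gamma$, $W\Gamma$ and $W\Gamma W$ are at most $\varepsilon$ in absolute value for all distinct $i,j\notin T$.

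(c) For all but $\varepsilon n$ indices $i$,
$$X_{ii}\ge\frac{n^{-1}\operatorname{tr}X}{(d_i+7)^2}-\varepsilon.$$

**Proof.** We use concentration as in Guionnet and Zeitouni [12]. Let $\Psi$ be a real function on the symmetric matrices with entries bounded by $B/\sqrt n$. Suppose that $\Psi$ is $C\sqrt n$-Lipschitz for $\|\cdot\|_F$ and that $\Psi+C\|\cdot\|_F^2$ is convex. Then $\Psi(W)$ is a difference of two convex, $O(1)$-Lipschitz functions of the entries of $Q$. Talagrand's inequality [18] gives, for fixed $\tau>0$ and large $n$,

$$\mathbb P(|\Psi(W)-\mathbb E\Psi(W)|>\tau n)\le e^{-cn^2}. \tag{7}$$

This applies to two kinds of functions:

- $\operatorname{tr}\varphi(A)$, where $\varphi'$ and $\varphi''$ are bounded;
- the real and imaginary parts of the trace of a fixed-length product of resolvents $(W-D-z)^{-1}$, with fixed nonreal $z$, and deterministic matrices of bounded norm.

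For the first kind, use the fact that the trace of a convex function is convex. For the second, the first two derivatives in a direction $H$ are $O(\sqrt n\|H\|_F)$ and $O(\|H\|_F^2)$.

The bound (7) survives a union bound over $e^{O(n\log n)}$ cases. We may thus range over all signed partial permutation matrices $\Pi$, and over grids of mesh $1/n$ for the diagonal matrices. Continuity extends the conclusions from the grids to all diagonal matrices.

(a) Expanding the traces gives $\mathbb E\operatorname{tr}A^2=nm_1^2+O(1)$ and $\mathbb E\operatorname{tr}A^4=2nm_1^2m_2+O(1)$. The odd moments vanish by symmetry. Modify the polynomial outside $[-3L,3L]$ so that its first two derivatives are bounded. This changes the expectation by $o(1)$, and (7) applies.

(b) When $\|W\|\le3$, we have $W=\varphi_1(W)$ and $X=\varphi_2(W-D)$ for fixed continuous functions of compact support. We take $\varphi_2\ge0$ supported in $[0,4]$. Such functions are uniform limits of linear combinations of the functions $(t-z)^{-1}$. Each of the three matrices is therefore approximated in operator norm, to any fixed accuracy, by a fixed linear combination of products of the second kind.

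These products have off-diagonal entries of mean zero. Indeed, conjugating $W$ by a diagonal sign matrix preserves its law and conjugates the product. Hence w.h.p. each of the three matrices $Y$ satisfies $|\operatorname{tr}(\Pi Y)|\le\varepsilon^2n/6$ for all $\Pi$ with zero diagonal.

It follows that the graph joining $i$ and $j$ when $|Y_{ij}|>\varepsilon$ has no matching with more than $\varepsilon n/6$ edges. Let $T$ consist of the endpoints of maximal matchings in the three graphs.

(c) Fix $z=t+\mathrm i\eta$ with $t\in[0,4]$ and $0<\eta\le1$. Put $G=(W-D-z)^{-1}$ and $m=n^{-1}\operatorname{tr}G$. We follow the usual derivation of Pastur's equation [16]. If $G^{(i)}$ is the resolvent with index $i$ deleted, then

$$G_{ii}^{-1}=-d_i-z-\sum_{j,l\ne i}W_{ij}G^{(i)}_{jl}W_{li}.$$

Given $G^{(i)}$, the sum has mean $n^{-1}\operatorname{tr}G^{(i)}=m+O(1/n)$ and variance $O(1/n)$. By (7), $m$ concentrates. Thus $\mathbb EG_{ii}=-(d_i+z+\mathbb Em)^{-1}+o(1)$, uniformly in $i$ and $D$. Applying (7) to $\operatorname{tr}(\Pi G)$ for diagonal $\Pi$, we obtain, uniformly in $D$,

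$$\sum_i|G_{ii}-\hat G_i|=o(n),\qquad \hat G_i\equiv-(d_i+z+m)^{-1}.$$

Now $\operatorname{Im}\hat G_i=(\eta+\operatorname{Im}m)|\hat G_i|^2$. Averaging gives $n^{-1}\sum_i|\hat G_i|^2\le1$ for large $n$, and hence $|m|\le2$. Therefore

$$\operatorname{Im}G_{ii}\ge\frac{\operatorname{Im}m}{(d_i+7)^2}-|G_{ii}-\hat G_i|.$$

These estimates are uniform in $t\in[0,4]$, by Lipschitz continuity. Multiply by $\varphi_2(t)/\pi$ and integrate. This gives the required inequality with $\varphi_2$ replaced by its Poisson smoothing, up to errors whose sum is $o(n)$. The smoothing converges uniformly to $\varphi_2$ as $\eta\to0$, so a small fixed $\eta$ proves (c). □

## 5 A Relaxed Solution Better than the Optimum

We first show that the derivatives at a stationary vertex cannot all be large. The proof is a first moment count, in the manner of [3].

**Proposition 5.** There is $\kappa\in(0,1/4]$ such that w.h.p. the following holds. If $s\in\{\pm1\}^n$ and $h=W(s+\mathbf 1)$ satisfy $s_ih_i\ge0$ for all $i$, then

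$$\frac1n\sum_i\frac1{(|h_i|+\kappa)^2}\ge\frac12+\kappa. \tag{8}$$

**Proof.** Let $p$ be the fraction of indices with $s_i=1$. If $p\le1/64$, the average of $|h_i|$ is at most $6\sqrt p\le3/4$, and (8) follows from Jensen's inequality.

Fix $s$ with $p\ge1/64$. Put

$$b=\sqrt2(1-p)+p,\qquad\lambda=\frac{b^2}{4p},\qquad\psi(t)=\mathbf 1_{\{t\ge0\}}e^{-\lambda/(t+\kappa)^2}.$$

The probability that $s$ satisfies the sign conditions and violates (8) is at most

$$e^{\lambda(1/2+\kappa)n}\,\mathbb E\prod_i\psi(s_ih_i).$$

The factors with $s_i=-1$ are independent of one another and of the remaining factors. Each entry of $W$ occurs in at most two of the remaining factors. By Finner's inequality [9], the expectation of their product is at most the product of their $L^2$ norms.

By the Berry-Esseen theorem, the distribution function of $s_ih_i$ is uniformly within $o(1)$ of that of $Z\sim\mathcal N(0,4p)$. We also have the classical identity $\mathbb Ee^{-\lambda/Z^2}=e^{-\sqrt{2\lambda}/(2\sqrt p)}$. Up to an error that vanishes uniformly in $p$ as $n\to\infty$ and $\kappa\to0$, the logarithm of the probability, divided by $n$, is therefore at most

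$$\frac\lambda2-\Big(1-\frac p2\Big)\ln2-\frac{b\sqrt\lambda}{2\sqrt p}=-\Big(1-\frac p2\Big)\ln2-\frac{b^2}{8p}.$$

There are at most $\exp(n[\ln2-2(p-\frac12)^2])$ vertices with a given $p$. Since $b\ge\sqrt2(1-0.3p)$,

$$\frac{b^2}{8p}\ge\frac1{4p}-0.15\ge0.6-\frac{9p}{16}.$$

The total exponent is at most $-2p^2+2.91p-1.1<-0.04$. For small $\kappa$, a union bound completes the proof. □

Consider now the auxiliary program

$$\begin{array}{ll}\underset{(\mu,X)}{\text{maximize}}&\Phi(\mu)+\operatorname{tr}(WX)-\tfrac12\|X\|_F^2\\ \text{subject to}&X\succeq0,\qquad X_{ii}+\mu_i^2\le1\quad\text{for all }i.\end{array} \tag{9}$$

Here $\mu$ and $X$ play the roles of the mean and covariance of $s$. The penalty makes the optimal $X$ a matrix to which Lemma 4 applies.

**Proposition 6.** There is $\gamma_0>0$ such that w.h.p. the value of (9) is at least $\Phi^*+\gamma_0n$. For an optimal pair $(\mu,X)$, there is then $D=\operatorname{diag}(d)\succeq0$ with

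$$X=(W-D)_+,\qquad W(\mu+\mathbf 1)=D\mu,\qquad d_i(1-\mu_i^2-X_{ii})=0. \tag{10}$$

Moreover $\|X\|\le3$, $\operatorname{tr}D\le6n$ and $\operatorname{tr}X\ge\gamma_0n/3$.

**Proof.** Let $s$ be a vertex maximizing $\Phi$ and put $h=W(s+\mathbf 1)$. Then $s_ih_i\ge0$ for all $i$. Define

$$\Delta=\operatorname{diag}\big((|h_i|+\kappa)^{-1}\big),\qquad A=\Delta^{1/2}W\Delta^{1/2},\qquad Y=\Delta^{1/2}(A+A^2)^2\Delta^{1/2}.$$

The matrix $Y$ is positive semidefinite and has bounded norm. Proposition 5 gives $2m_2-1\ge2\kappa$ and $m_1\ge\kappa m_2\ge\kappa/2$. By Lemma 4(a),

$$\operatorname{tr}\big((W-\Delta^{-1})Y\big)=\operatorname{tr}(A^5+A^4-A^3-A^2)\ge\kappa^3n/4.$$

For small $t>0$, take $X=tY$ and $\mu_i=s_i\sqrt{1-tY_{ii}}$. Since $\sum_i|h_i|\le6n$, the objective of (9) is

$$\Phi^*+t\Big(\operatorname{tr}(WY)-\sum_i|h_i|Y_{ii}\Big)+O(t^2n)\ \ge\ \Phi^*+t\kappa^3n/4-O(t^2n).$$

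A small constant $t$ proves the first assertion.

The feasible set of (9) is convex, compact and strictly feasible. At a maximizer, the first-order conditions give the last two identities of (10), together with $W-D=X-Z$, $Z\succeq0$ and $ZX=0$. Hence $X=(W-D)_+$ and $\|X\|\le3$. Also $(W-D)X=X^2$, so that

$$(WX)_{ii}=d_iX_{ii}+(X^2)_{ii}. \tag{11}$$

Consequently

$$\operatorname{tr}D=\sum_id_i(X_{ii}+\mu_i^2)\le\operatorname{tr}(WX)+\mu^TW(\mu+\mathbf 1)\le6n.$$

Finally, $\Phi(\mu)\le\Phi^*$ implies $3\operatorname{tr}X\ge\operatorname{tr}(WX)\ge\gamma_0n$. □

## 6 Proof of Theorem 1

We modify the pair $(\mu,X)$ of Proposition 6 to respect a given node, and then construct the distributions required by the relaxation.

### 6.1 Choice of constants

Put

$$c_1=\gamma_0/300,\qquad M_0=12/\delta_0,\qquad c_2=c_1/(1+M_0)^2.$$

We may assume $c_1\le1$. We will choose a small $a>0$ and then a much smaller $\varepsilon>0$, both independent of $k$. Set

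$$M=12/\varepsilon,\qquad\delta=\varepsilon/(1+M)^2.$$

At most $\varepsilon n/2$ indices have $d_i>M$. By Lemma 4(c), applied with a sufficiently small tolerance, there is a set $E_0$ with $|E_0|\le\varepsilon n$ such that

$$d_i\le M\quad\text{and}\quad X_{ii}\ge\frac{c_1}{(1+d_i)^2}\qquad(i\notin E_0). \tag{12}$$

For $i\in E_0$ choose $\sigma^0_i$ so that $\sigma_i^0\mu_i\ge0$.

Let $N$ be a node as in the theorem. Let $F$ be the set of indices that it fixes, and let $\sigma$ be an extension of $\sigma^0$ that it covers. The rest of the argument is deterministic, given finitely many instances of Lemma 4. It therefore applies to all such nodes at once.

### 6.2 Fixing variables

For $u\in\mathbb R^n$, write $\mu'=\mu+u$ and $h'=W(\mu'+\mathbf 1)$. Call a pair $(E,u)$ *admissible* if:

- $E\supseteq E_0\cup F$ and $|E|\le3\varepsilon n$;
- $\mu_i'=\sigma_i$ and $\sigma_ih_i'\ge1$ for $i\in E$;
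- $|u_i|,|(Wu)_i|\le4C_1\sqrt\varepsilon$ for $i\notin E$, and $u_i=0$ if in addition $d_i>M_0$.

Given such a pair, let $P$ be the coordinate projection that sets the entries in $E$ to zero. Define

$$\Gamma=(1-a)PXP+S,$$

where the diagonal matrix $S$ is chosen so that $\Gamma_{ii}=1-\mu_i'^2$.

If $i\in E$, then $S_{ii}=0$. If $i\notin E$ and $d_i>M_0$, then $S_{ii}\ge aX_{ii}$. For all other indices, (12) gives

$$S_{ii}\ge ac_2-O(\sqrt\varepsilon)\ge ac_2/2. \tag{13}$$

Thus $S$ has entries in $[0,1]$ and $\|\Gamma\|\le4$. Taking $3\varepsilon\le\delta_0/2$, we see that (13) holds for all but $\delta_0n$ indices.

Choose vectors $\mathbf w_i$ with Gram matrix $(1-a)PXP$, and orthonormal vectors $\mathbf e,\mathbf e_1,\dots,\mathbf e_n$ orthogonal to them. Set

$$\mathbf s_i=\mu_i'\mathbf e+\mathbf w_i+\sqrt{S_{ii}}\,\mathbf e_i,\qquad\mathbf x_i=\tfrac12(\mathbf s_i+\mathbf e),\qquad\mathbf f_i=\sum_jW_{ij}(\mathbf s_j+\mathbf e).$$

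Each $\mathbf s_i$ is a unit vector, and

$$\mathbf g_i=-\tfrac{\sqrt n}2\mathbf f_i+Q_{ii}\mathbf x_i+c_i\mathbf e. \tag{14}$$

*The objective value.* We have $\|u\|=O(\sqrt{\varepsilon n})$. The matrix $X-PXP$ has bounded norm and rank at most $2|E|$. For small $a$ and $\varepsilon$, it follows that

$$\Phi(\mu')+\operatorname{tr}(W\Gamma)\ge\Phi^*+\gamma_0n-O((a+\sqrt\varepsilon)n)\ge\Phi^*+\gamma_0n/2.$$

The objective (4) equals $-\sqrt n/8$ times the left side, plus $O(n)$. By (5), it is less than $\mathrm{QP}_{\min}-\gamma n^{3/2}$ for $\gamma=\gamma_0/20$ and large $n$.

*The signs of the derivatives.* Decompose $\mathbf f_i$ orthogonally as

$$\mathbf f_i=h_i'\mathbf e+b_i'(\mathbf s_i-\mu_i'\mathbf e)+r_i\mathbf z_i, \tag{15}$$

where $r_i\ge0$ and $\mathbf z_i$ is a unit vector orthogonal to $\mathbf e$ and $\mathbf s_i$. Here $b_i'=(W\Gamma)_{ii}/\Gamma_{ii}$ for $i\notin E$, and $b'_i=0$ for $i\in E$. By (6) and (13),

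$$\frac{ac_2}4\le\sum_jW_{ij}^2S_{jj}\le r_i^2\le(W\Gamma W)_{ii}\le5. \tag{16}$$

Put $\ell_i(s)=h_i'+b_i'(s-\mu_i')$ and $\nu=c_1^2/128$. We claim that

$$s\,\ell_i(s)\ge\nu\qquad\text{if }i\notin E\text{ and }s=\pm1,\quad\text{or if }i\in E\text{ and }s=\sigma_i. \tag{17}$$

For $i\in E$ this is part of admissibility. For $i\notin E$, put $b_i=(WX)_{ii}/(1-\mu_i^2)$. By (10) and (11),

$$b_i=d_i+\frac{(X^2)_{ii}}{1-\mu_i^2}\le d_i+3.$$

For $s=\pm1$, it follows from (12) that

$$s\big(d_i\mu_i+b_i(s-\mu_i)\big)=d_i+\frac{(X^2)_{ii}}{1+s\mu_i}\ge d_i+\tfrac12X_{ii}^2\ge2\nu(1+d_i). \tag{18}$$

The Cauchy-Schwarz inequality gives

$$|(WPX)_{ii}-(WX)_{ii}|\le B\sqrt{3\varepsilon}\sqrt{3X_{ii}}.$$

Also $\Gamma_{ii}\ge(1-a)X_{ii}$ and $\Gamma_{ii}/(1-\mu_i^2)=1+O(\sqrt\varepsilon)$. The last estimate holds because either $u_i=0$ or $1-\mu_i^2\ge c_2$. Using (12) again, we obtain

$$|b_i'-b_i|=O\big((a+\sqrt\varepsilon)(1+d_i)\big).$$

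The same bound then holds for the difference between $s\ell_i(s)$ and the left side of (18). The implied constants depend only on the law and on $B$, so (17) holds for small $a$ and $\varepsilon$. This fixes $a$, $\varepsilon$, $M$ and $\delta$.

### 6.3 Making the correlations small

Let $L\ge1$ be a large constant and $\varepsilon'>0$ a small one. They will be chosen in this order and may depend on $k$. We construct an admissible pair in two steps.

First put $E_1=E_0\cup F$ and $h=D\mu$. Apply Lemma 3 on $E_1\cup\{i:d_i>M_0\}$, with

$$\alpha_i=\sigma_i-\mu_i,\qquad\beta_i=\sigma_i\max(1,\sigma_ih_i)-h_i\qquad(i\in E_1),$$

and with zero targets at the other indices. We have $|\beta_i|\le1$ on $E_0$, by the choice of $\sigma^0$, and $|\beta_i|\le1+M$ on $F\setminus E_0$. Hence $\|(\alpha,\beta)\|^2\le10\varepsilon n$, and we obtain an admissible pair $(E_1,u^1)$. Denote its associated objects by $\mu^1,h^1,S^1,\Gamma^1$.

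Next let $T$ be the set given by Lemma 4(b) for $\Gamma^1$, with tolerance $\varepsilon'$. Put $E=E_1\cup T$. Apply Lemma 3 on $E\cup\{i:d_i>M_0\}$, with

$$\alpha_i=\sigma_i-\mu_i^1,\qquad\beta_i=\sigma_i\max(L,\sigma_ih_i^1)-h_i^1\qquad(i\in T),$$

and with zero targets elsewhere. Here $|\beta_i|\le L+M+1$. Call the result $u^2$. For small $\varepsilon'$, the pair $(E,u^1+u^2)$ is admissible and

$$\sigma_ih_i'\ge L\qquad(i\in T). \tag{19}$$

We use this pair from now on. Outside $T$, the entries of $S-S^1$ are $O(\sqrt{\varepsilon'})$. The rest of $\Gamma-\Gamma^1$ has bounded norm and is supported on the rows and columns in $T$. For $i\notin T$, both the $i$-th coordinate vector and the $i$-th column of $W$ have norm at most $B\sqrt{\varepsilon'}$ on $T$. Therefore

$$|\Gamma_{ij}|+|(W\Gamma)_{ij}|+|(W\Gamma W)_{ij}|=O(\sqrt{\varepsilon'})\qquad(i\ne j,\ \ i,j\notin T). \tag{20}$$

The implied constant may depend on $L$, but not on $\varepsilon'$ or $n$.

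### 6.4 The local distributions

For $i\notin T$, let $\tilde s_i\in\{\pm1\}$ have mean $\mu_i'$. Let $\xi_i$ be independent of $\tilde s_i$, with mean zero and the two values $-\theta$ and $1/\theta$, where $\theta=\nu/(2\sqrt5)$. Then $\xi_i$ has variance one. Put

$$\tilde f_i=\ell_i(\tilde s_i)+r_i\tilde s_i\xi_i.$$

By (16) and (17), $\tilde s_i\tilde f_i\ge\nu/2$ always. Define

$$\tilde x_i=\tfrac12(\tilde s_i+1),\qquad\tilde g_i=-\tfrac{\sqrt n}2\tilde f_i+Q_{ii}\tilde x_i+c_i,\qquad\tilde y_i=\max(0,-\tilde g_i). \tag{21}$$

The law $\pi_i$ of $(\tilde s_i,\xi_i)$ has four atoms if $i\notin E$, and two otherwise. By (12), their probabilities are at least a constant $p_0>0$ that does not depend on $L$ or $\varepsilon'$.

Define a linear isometry $U_i$ on $L^2(\pi_i)$ by

$$1\mapsto\mathbf e,\qquad\tilde s_i\mapsto\mathbf s_i,\qquad\tilde s_i\xi_i\mapsto\mathbf z_i.$$

If $i\notin E$, send the remaining orthonormal basis function to a new unit vector, orthogonal to all others. By (14) and (15), $U_i\tilde x_i=\mathbf x_i$ and $U_i\tilde g_i=\mathbf g_i$. Set $\mathbf y_i=U_i\tilde y_i$. For $i\in T$, set $\mathbf y_i=-\mathbf g_i$ if $\sigma_i=1$, and $\mathbf y_i=0$ otherwise. All vectors of the relaxation are now defined, independently of $J$.

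Fix $J$ with $|J|\le k$. For $i\in J\setminus T$, let $\mathcal B_i$ be an orthonormal basis of the mean-zero functions in $L^2(\pi_i)$. Its members are bounded by $p_0^{-1/2}$. By (12), (15), (16) and (20), we have $\langle U_i\phi,U_j\psi\rangle=O(\sqrt{\varepsilon'})$ for $\phi\in\mathcal B_i$, $\psi\in\mathcal B_j$ and $i\ne j$. For small $\varepsilon'$, the function

$$1+\sum_{\substack{i<j\\ i,j\in J\setminus T}}\ \sum_{\phi\in\mathcal B_i,\ \psi\in\mathcal B_j}\langle U_i\phi,U_j\psi\rangle\,\phi\psi$$

is therefore at least $1/2$. It is a probability density with respect to $\prod_{i\in J\setminus T}\pi_i$. The resulting distribution has marginals $\pi_i$ and exactly the required second moments.

It remains to include the indices in $J\cap T$. The distribution just constructed represents each vector in the span $\mathcal V$ of $\mathbf e$ and the ranges of these $U_i$ by a random variable, isometrically. Every atom has probability at least $p_0^k/2$. A unit vector is thus represented by a variable bounded by $L_1=(2p_0^{-k})^{1/2}$.

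Extend $\mathcal V$ by at most $k$ orthonormal vectors so that it contains $\mathbf f_i$ for all $i\in J\cap T$. Represent the new vectors by independent random signs. Since $\|\mathbf f_i-h_i'\mathbf e\|\le\sqrt5$, the variable $\tilde f_i$ representing $\mathbf f_i$ satisfies

$$|\tilde f_i-h_i'|\le\sqrt5(L_1+\sqrt k).$$

Take $L=1+\sqrt5(L_1+\sqrt k)$. With $\tilde s_i=\sigma_i$, (19) gives $\tilde s_i\tilde f_i\ge1$. Define the remaining variables by (21). For large $n$, the sign of $\tilde g_i$ is constant, so $\tilde y_i$ represents $\mathbf y_i$.

For every $i\in J$, the variable $\tilde x_i$ is now binary and

$$-\tilde s_i\tilde g_i\ge\nu\sqrt n/4-2B.$$

Hence $(\tilde x_i,\tilde g_i)\in K^{\tilde s_i}$ for large $n$. This ray lies in $N_i$, because $\tilde s_i=\sigma_i$ for $i\in F$.

Finally, the linear term in (3) is at least $(\nu\sqrt n/4-2B)\|u-\tilde x_J\|_1$. The quadratic term is at most $\frac12Bk\|u-\tilde x_J\|_1$ in absolute value. Block optimality follows for large $n$. Our vectors are thus feasible, and their objective value was bounded in Section 6.2. □

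## 7 Relaxations of High Degree

One may also strengthen the semidefinite constraint itself. We treat this possibility for the problem

$$\text{minimize}\quad-\tfrac{\sqrt n}2x^TWx\qquad\text{subject to}\quad-\mathbf 1\le x\le\mathbf 1. \tag{22}$$

In this section, $W$ is a symmetric Gaussian matrix whose entries are independent up to symmetry, with variance $1/n$ off the diagonal and $2/n$ on it. The KKT system is

$$Wx=y^+-y^-,\qquad0\le y^+\perp\mathbf 1-x\ge0,\qquad0\le y^-\perp\mathbf 1+x\ge0.$$

Its *relaxation of degree $D$* minimizes the image of the objective under a linear functional $\tilde{\mathbb E}$ on polynomials in $(x,y^\pm)$ of degree at most $D$. We require that $\tilde{\mathbb E}1=1$, that $\tilde{\mathbb E}$ vanish on multiples of the equations, and that it be nonnegative on a square times any product of the inequalities.

A *branching tree* repeatedly splits a subproblem at one index, by complementarity decisions or by closed intervals for $x_i$. These constraints are added to the relaxation.

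We use the following result of Ghosh, Jeronimo, Jones, Potechin and Rajendran [11], their theorem on planted Boolean vectors in the case of dimension $\lceil n^{3/4}\rceil$.

**Proposition 7** ([11])**.** There is $\delta_1>0$ with the following property. If $V\subseteq\mathbb R^n$ is a uniformly random subspace of dimension $\lceil n^{3/4}\rceil$, then w.h.p. there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $n^{\delta_1}$ that satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the polynomials $x_i^2-1$ and of the linear equations of $V$.

**Theorem 8.** There is $\delta>0$ such that, with $D=\lfloor n^\delta\rfloor$ and any fixed $\varepsilon>0$, the following hold w.h.p. for (22).

(a) The optimal value is at least $-(\sqrt{\ln2}+\varepsilon)n^{3/2}$.

(b) The relaxation of degree $D$ has value less than $-(1-\varepsilon)n^{3/2}$.

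(c) If this relaxation has value at least $-(1-\varepsilon)n^{3/2}$ at every leaf of a branching tree, the tree has at least $2^D$ leaves.

Statements (b) and (c) remain true if the equations $x_i^2=1$ are added. Note that $1/\sqrt{\ln2}>1.2$.

**Proof.** At each vertex, $x^TWx$ is Gaussian with variance $2n$. A union bound gives (a) on the vertices. It extends to the box because the diagonal of $W$ contributes only $O(n)$ to the objective.

*A narrow spectral window.* Put $p=\lceil n^{3/4}\rceil$. W.h.p., the largest $\lceil n^{7/8}\rceil$ eigenvalues of $W$ are all $2+o(1)$. Among them, some $p$ consecutive eigenvalues lie in an interval $[\lambda,\lambda+\omega]$, where $\lambda=2+o(1)$ and $\omega=2n^{-1/8}$. Select them using the eigenvalues only.

Their eigenvectors span a uniformly random subspace $V$. Given $V$ and the eigenvalues, they form a uniformly random orthonormal basis of $V$. Choose $\tilde{\mathbb E}$ from Proposition 7, and a matrix $U$ whose columns are an orthonormal basis of $V$, both depending only on $V$.

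On $V$, put $v=U^Tx$ and $r_i=(Wx)_i-\lambda x_i$. Then

$$r_i=(O\Lambda O^Tu_i)^Tv,$$

where $u_i^T$ is row $i$ of $U$, $\|\Lambda\|\le\omega$, and $O$ is a uniformly random orthogonal matrix independent of $\tilde{\mathbb E}$. Hence $r_i=\alpha_ix_i+a_i^Tv$, where $|\alpha_i|\le\omega$, $\|a_i\|\le\omega\|u_i\|$, and the direction of $a_i$ is uniform in $u_i^\perp$. W.h.p., $\|u_i\|^2\le2p/n$ for all $i$.

*The residuals are small operators.* Take $\delta<\min(\delta_1,1/20)$. Let $\mathcal H$ be the space of polynomials in $x$ of degree at most $10D$, with $\|f\|^2=\tilde{\mathbb E}f^2$, modulo the null polynomials. Its dimension is at most $(n+1)^{10D}$.

For $a\in\mathbb R^p$, define a symmetric operator $T_a$ on $\mathcal H$ by $\langle T_af,f'\rangle=\tilde{\mathbb E}[(a^Tv)ff']$. By the Cauchy-Schwarz inequality, $T_a$ is well defined and $\|T_af\|^2\le\tilde{\mathbb E}[(a^Tv)^2f^2]$. Since $v^Tv=n$ under $\tilde{\mathbb E}$, the sum of $T_a^2$ over any orthonormal family of vectors $a$ is at most $n\,\mathrm{Id}$.

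Let $\xi$ be a standard Gaussian vector in $u_i^\perp$. The matrix Gaussian series inequality [19] gives

$$\mathbb P(\|T_\xi\|>t)\le2\dim(\mathcal H)\,e^{-t^2/(2n)}.$$

Also $\|\xi\|^2\ge p/2$ except with exponentially small probability. Thus w.h.p. $\|T_{a_i}\|=O(\omega\sqrt{D\log n})$ for all $i$. On polynomials of degree less than $10D$, the operator $T_a$ is multiplication by $a^Tv$, and multiplication by $x_i$ preserves the norm. Therefore

$$\|x_ir_if\|\le\rho\|f\|\quad(\deg f\le10D-2),\qquad\rho=O(\omega\sqrt{D\log n})=o(1/D).$$

Now $x_i(Wx)_i=\lambda+x_ir_i$ under $\tilde{\mathbb E}$. For $\deg f\le2D$ and $t\le D$, expanding the product gives

$$\tilde{\mathbb E}\Big[f^2\prod_{l=1}^tx_{i_l}(Wx)_{i_l}\Big]\ge\big(2\lambda^t-(\lambda+\rho)^t\big)\|f\|^2\ge0. \tag{23}$$

*Feasibility.* Substitute $y_i^\pm=\frac12(1\pm x_i)\,x_i(Wx)_i$. Modulo the equations $x_i^2=1$, the KKT equations hold identically and the factors $1\pm x_i$ are squares. So (23) gives all the required inequalities. Since $W\succeq\lambda\,\mathrm{Id}$ on $V$, we have $\tilde{\mathbb E}[x^TWx]\ge\lambda n$. This proves (b).

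*Branching.* We use an adversary argument in the style of [17]. Let $\pi$ assign signs to at most $D$ variables, and let $\chi_\pi$ be its indicator polynomial. Suppose that $\tilde{\mathbb E}\chi_\pi>0$. Since $\chi_\pi=\chi_\pi^2$ under $\tilde{\mathbb E}$, the preceding paragraph applies equally to

$$\tilde{\mathbb E}_\pi f=\tilde{\mathbb E}[\chi_\pi f]/\tilde{\mathbb E}\chi_\pi.$$

Say that $\pi$ *reaches* a subproblem if the subproblem retains the whole KKT ray at $x_i=s$ whenever $\tilde{\mathbb E}_\pi[1+sx_i]>0$, for $s=\pm1$. If instead $\tilde{\mathbb E}_\pi[1+sx_i]=0$, the Cauchy-Schwarz inequality shows that $\tilde{\mathbb E}_\pi$ vanishes on all the relevant multiples of $1+sx_i$. This persists when $\pi$ is extended. Thus $\tilde{\mathbb E}_\pi$ is feasible at any subproblem that $\pi$ reaches, and such a subproblem is not a leaf.

Suppose that it is split at index $i$. Either $\pi$ reaches one of its children, or the two extensions of $\pi$ by $x_i=\pm1$ reach two different children. Starting from the empty assignment, we can therefore follow $D$ successive splits of the second kind along every branch. This gives $2^D$ disjoint subtrees and proves (c). □

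## 8 Concluding Remarks

We have established the following.

- Under (A), certificates based on complementarity decisions, single-variable intervals and the relaxations $R_k$, with $k$ fixed, need $2^{\Omega(n)}$ nodes w.h.p. The exponent does not depend on $k$ (Corollary 2).
- For the same relaxations, sparsification has a limit. A node that covers one of at least $2^{n/2}$ specified vertices can be discarded only after a linear number of decisions (Theorem 1).
- For Gaussian data on the centered box, the optimality conditions do not close the gap of the Lasserre relaxation of degree $n^\delta$ (Theorem 8).

The results are asymptotic and the constants are small, so they do not predict running times at the sizes tested in [13]. They do not cover branching on general hyperplanes or reformulations of the QP with additional variables. We have proved Theorem 8 only for trees and for the centered Gaussian model. Whether a $2^{\Omega(n)}$ bound holds for relaxations of high degree under (A) remains open.
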